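\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Zhao's Zonotope Volume Formula by One Column Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao gave a product formula for the volume of the infinite-time zonotope of a single-input linear system whose eigenvalues are distinct and lie in $(0,1)$. Its algebraic content is the Schur--Littlewood identity. We give a short, self-contained proof. One operation on two adjacent columns preserves the sum of the maximal minors of a matrix. Applying it from left to right eliminates an eigenvalue and produces the corresponding factors of the product, as in the usual evaluation of the Vandermonde determinant. No rational-function identity, tableau or Pfaffian is needed.
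\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a linear discrete-time system with one bounded input,
\begin{equation}
x_{k+1}=Ax_k+bu_k,\qquad A\in R^{n\times n},\quad b\in R^n,\quad |u_k|\le 1 .
\end{equation}
Let $P_N=[b,Ab,\dots,A^{N-1}b]$. The states reachable from the origin in $N$ steps form a translate of $2E(P_N)$, where $E(P_N)$ is defined as follows.

\begin{defi}
The $N$-step zonotope of the pair $\{A,b\}$ is
\begin{equation}
E(P_N)=\Bigl\{\,\sum_{0\le k<N}c_kA^kb \Bigm| 0\le c_k\le 1\Bigr\}.
\end{equation}
When all eigenvalues of $A$ have modulus less than $1$, we also allow $N=\infty$.
\end{defi}

Volumes of zonotopes are sums of determinants, by the following classical result \cite{Shephard,GK}.

\begin{theorem}\label{t:zon}
For any $z_1,\dots,z_m\in R^n$,
\begin{equation}
\vol\bigl([0,z_1]+\dots+[0,z_m]\bigr)=\sum_{k_1<\dots<k_n}\bigl|\det[z_{k_1},\dots,z_{k_n}]\bigr| .
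\end{equation}
\end{theorem}

(This follows by induction on $m$: adding a segment $[0,z]$ to a compact convex set increases its volume by $\|z\|$ times the $(n-1)$-dimensional volume of its projection onto $z^\perp$.)

Zhao \cite[Theorem 3]{Zhao} evaluated the resulting infinite sum when $A$ has eigenvalues $0<\lambda_1<\dots<\lambda_n<1$. In coordinates where $A$ is diagonal and $b=[1,\dots,1]^T$, his theorem says that the volume of $E(P_\infty)$ is
\begin{equation}\label{e:main}
\sum_{0\le k_1<\dots<k_n}\det\bigl[\lambda_i^{k_j}\bigr]_{i,j=1}^n
=\prod_{1\le i<j\le n}\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}\;\prod_{i=1}^n\frac1{1-\lambda_i}.
\end{equation}
After division by $\prod_{i<j}(\lambda_j-\lambda_i)$, eq.~\eqref{e:main} is the identity of Schur and Littlewood for the sum of all Schur polynomials \cite[I.5, Example 4]{Mac}. A new proof must therefore be compared with the proofs of that identity as well. The methods known to us are of four kinds.

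1) One expresses the sum through $n$ sums in $n-1$ variables, and then proves a separate rational-function identity to show that the product obeys the same recurrence. Zhao does this with undetermined coefficients, and partial fractions can be used instead. Related inductions prove refinements in \cite{Bressoud,FG}.

2) One identifies the quotients of determinants with generating functions of tableaux. One then applies either the Robinson--Schensted--Knuth correspondence and its symmetry \cite{Knuth}, or the branching rule, the Pieri rule and a bijection between partitions \cite[Section 2.4.1]{Langer}.

3) One converts the sum of minors into a Pfaffian \cite{Okada,Stembridge}, with a distinction between even and odd $n$, and then evaluates the Pfaffian by an identity of Schur.

4) One represents the summands by a lattice model and uses Yang--Baxter and reflection equations, as is done for generalized Littlewood identities in \cite{WZ,GaKo}.

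Each method needs a second identity in $n$ variables or a second description of the summands. This suggests the following problem.

\begin{prob}\label{p:1}
Obtain the product in eq.~\eqref{e:main} directly, by column operations on the matrix $[\lambda_i^k]$.
\end{prob}

Our solution of \textbf{Problem \ref{p:1}} uses one operation on a pair of adjacent columns. The proof of eq.~\eqref{e:main} consists of \textbf{Lemma \ref{l:move}} and a three-step computation. It requires only the basic properties of determinants, and the product need not be known in advance.

The ingredients have precedents. Subtracting $\lambda_n$ times each column from the next is the textbook treatment of the Vandermonde determinant. \textbf{Lemma \ref{l:move}} is implicit in Okada's Pfaffian formula \cite{Okada} and in the theory of signed volumes of paths \cite{DR}. Moving an auxiliary object along a row by a local relation is the pattern of the Yang--Baxter arguments in 4). Our contribution is the observation that this column operation alone evaluates the sum, which we have not found in the literature.

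Section 2 writes the volume as a sum of absolute values of minors. Section 3 proves two short lemmas, the first of which serves only to remove the absolute values. Section 4 proves the volume formula, and section 5 follows the computation in an example.

\section{Volume of the Zonotope as a Sum of Minors}

From now on, $A$ has eigenvalues $0<\lambda_1<\dots<\lambda_n<1$. Choose a real invertible $W$ with $WAW^{-1}=\Lambda=\diag\{\lambda_1,\dots,\lambda_n\}$, and put
\[
Wb=[\beta_1,\dots,\beta_n]^T,\qquad p_k=[\lambda_1^k,\dots,\lambda_n^k]^T .
\]
Since $A^kb=W^{-1}\diag\{\beta_1,\dots,\beta_n\}\,p_k$, \textbf{Theorem \ref{t:zon}} gives
\begin{equation}\label{e:vol}
\vol E(P_N)=\frac{|\beta_1\cdots\beta_n|}{|\det W|}\sum_{0\le k_1<\dots<k_n<N}\bigl|\det[p_{k_1},\dots,p_{k_n}]\bigr| .
\end{equation}

Eq.~\eqref{e:vol} also holds for $N=\infty$. Indeed, the sets $E(P_N)$ increase to a convex set that is dense in $E(P_\infty)$, and the boundary of a convex set has measure zero. The series converges: a determinant is bounded in absolute value by the product of the lengths of its columns, so the sum is at most $C^n$, where $C=\sum_{k\ge0}\|p_k\|<\infty$.

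\section{Two Lemmas on Maximal Minors}

\subsection{the sign of the minors}

The following fact is classical, and a version of it is Lemma 1 of \cite{Zhao}. We include a standard proof.

\begin{lemma}\label{l:sign}
For integers $0\le k_1<\dots<k_n$ and reals $0<\lambda_1<\dots<\lambda_n$, we have $\det[p_{k_1},\dots,p_{k_n}]>0$.
\end{lemma}

\textbf{Proof}. The case $n=1$ is clear. For $n>1$, replace $\lambda_n$ by a variable $t$. The determinant becomes a polynomial in $t$ with at most $n$ terms, whose leading coefficient is positive by induction. By Descartes' rule of signs, it has at most $n-1$ positive roots. These are $\lambda_1,\dots,\lambda_{n-1}$, so it is positive for $t>\lambda_{n-1}$. \qed

\subsection{an operation on two adjacent columns}

For a matrix with $n$ rows, denote the sum of its maximal minors by
\[
S[z_1,\dots,z_m]=\sum_{k_1<\dots<k_n}\det[z_{k_1},\dots,z_{k_n}].
\]
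Multiplying a row by a scalar multiplies $S$ by that scalar.

\begin{lemma}\label{l:move}
For any scalar $a$, the sum $S$ is unchanged when two adjacent columns $u,v$ are replaced by
\[
u'=u-a(u+v),\qquad v'=v+a(u+v).
\]
\end{lemma}

\textbf{Proof}. Let $w=u+v=u'+v'$. Minors that contain neither column do not change. Since the columns are adjacent, the minors that contain exactly one of them add up in pairs to $\det[\dots,w,\dots]$, both before and after the replacement. For a minor that contains both,
\begin{align*}
\det[\dots,u,v,\dots]&=\det[\dots,u,w,\dots]\\
&=\det[\dots,u',w,\dots]=\det[\dots,u',v',\dots].
\end{align*}
Hence $S$ is unchanged. \qed

\section{Analytic Volume of the Infinite-time Zonotope}

Write $V_N^{(n)}=S[p_0,\dots,p_{N-1}]$, so that $V_\infty^{(n)}=\lim_{N\to\infty}V_N^{(n)}$ is the left side of eq.~\eqref{e:main}. Let $V_N^{(n-1)}$ be the same sum for $\lambda_1,\dots,\lambda_{n-1}$, with $V_N^{(0)}=1$.

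\begin{theorem}[Zhao]\label{t:main}
Let $A\in R^{n\times n}$ have eigenvalues $0<\lambda_1<\dots<\lambda_n<1$, and let $b\in R^n$. Then
\begin{equation}\label{e:prod}
V_\infty^{(n)}=\prod_{1\le i<j\le n}\frac{\lambda_j-\lambda_i}{1-\lambda_i\lambda_j}\;\prod_{i=1}^n\frac1{1-\lambda_i},
\end{equation}
and, with $W$ and $\beta_i$ as in section 2,
\begin{equation}\label{e:final}
\vol E(P_\infty)=\frac{|\beta_1\cdots\beta_n|}{|\det W|}\,V_\infty^{(n)} .
\end{equation}
\end{theorem}

\textbf{Proof}. Eq.~\eqref{e:final} follows from eq.~\eqref{e:vol} and \textbf{Lemma \ref{l:sign}}. To prove eq.~\eqref{e:prod}, put $a=\lambda_n$ and let $N\ge n$.

(1) The columns $(1+a)p_k$ and $p_{k+1}-ap_k$ have sum $p_k+p_{k+1}$. The operation of \textbf{Lemma \ref{l:move}} therefore acts on them as
\begin{equation}\label{e:step}
\bigl[(1+a)p_k,\ \ p_{k+1}-ap_k\bigr]\ \longrightarrow\ \bigl[p_k-ap_{k+1},\ \ (1+a)p_{k+1}\bigr].
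\end{equation}
Since $p_{k+1}=\Lambda p_k$, applying \eqref{e:step} for $k=0,1,\dots,N-1$ in turn carries the first of the following matrices to the second:
\begin{align*}
M_0&=\bigl[(1+a)p_0,\ (\Lambda-aI)p_0,\ \dots,\ (\Lambda-aI)p_{N-1}\bigr],\\
M_N&=\bigl[(I-a\Lambda)p_0,\ \dots,\ (I-a\Lambda)p_{N-1},\ (1+a)p_N\bigr].
\end{align*}
Thus $S(M_0)=S(M_N)$.

(2) The last row of $M_0$ is $[1+\lambda_n,0,\dots,0]$, so only the minors containing the first column contribute. Expand them along the last row, and take the factor $\lambda_i-\lambda_n$ out of each remaining row $i$. The cofactor sign $(-1)^{n-1}$ reverses these $n-1$ differences, and we get
\begin{equation}\label{e:left}
S(M_0)=(1+\lambda_n)\prod_{i=1}^{n-1}(\lambda_n-\lambda_i)\cdot V_N^{(n-1)} .
\end{equation}
In the minors of $M_N$ that omit the last column, take the factor $1-\lambda_i\lambda_n$ out of row $i$. This gives
\begin{equation}\label{e:right}
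S(M_N)=\prod_{i=1}^{n}(1-\lambda_i\lambda_n)\cdot V_N^{(n)}+\varepsilon_N ,
\end{equation}
where $\varepsilon_N$ is the sum of the minors that contain the last column. The other columns have total length at most $C$, so $|\varepsilon_N|\le 2\|p_N\|\,C^{n-1}\to0$.

(3) Equate \eqref{e:left} and \eqref{e:right}, let $N\to\infty$, and cancel $1+\lambda_n$:
\begin{equation}\label{e:rec}
V_\infty^{(n)}=\frac1{1-\lambda_n}\prod_{i=1}^{n-1}\frac{\lambda_n-\lambda_i}{1-\lambda_i\lambda_n}\cdot V_\infty^{(n-1)} .
\end{equation}
Since $V_\infty^{(0)}=1$, eq.~\eqref{e:prod} follows by induction on $n$. \qed

\section{Numerical Example}

\begin{example}
Let $A=\diag\{1/3,1/2\}$ and $b=[1,1]^T$, so that $a=1/2$.
\end{example}

For $N=2$, the two applications of \eqref{e:step} are
\[
\begin{bmatrix}\frac32&-\frac16&-\frac1{18}\\[3pt]\frac32&0&0\end{bmatrix}
\longrightarrow
\begin{bmatrix}\frac56&\frac12&-\frac1{18}\\[3pt]\frac34&\frac34&0\end{bmatrix}
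\longrightarrow
\begin{bmatrix}\frac56&\frac5{18}&\frac16\\[3pt]\frac34&\frac38&\frac38\end{bmatrix}.
\]
The individual minors change, but their sum does not:
\[
\tfrac14+\tfrac1{12}+0=\tfrac14+\tfrac1{24}+\tfrac1{24}=\tfrac5{48}+\tfrac3{16}+\tfrac1{24}=\tfrac13 .
\]
For infinite time, eq.~\eqref{e:rec} gives the area $2\cdot\frac15\cdot\frac32=\frac35$. This agrees with the direct summation
\[
\sum_{0\le k<l}\bigl(\lambda_1^k\lambda_2^l-\lambda_2^k\lambda_1^l\bigr)
=\frac1{1-\lambda_1\lambda_2}\Bigl(\frac{\lambda_2}{1-\lambda_2}-\frac{\lambda_1}{1-\lambda_1}\Bigr)=\frac35 .
\]

\section{Conclusions}

For a single-input pair with distinct eigenvalues in $(0,1)$, the infinite-time volume formula follows by moving one column from the first position to the last. Each column that it passes exchanges the factor $\Lambda-\lambda_nI$ for $I-\lambda_n\Lambda$. The first matrix supplies the numerators of the formula, and the second supplies the denominators. With a larger constant in the bound on $\varepsilon_N$, steps (1)--(3) apply to arbitrary complex $\lambda_i$ with $|\lambda_i|<1$, so they also prove the Schur--Littlewood identity.

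\begin{thebibliography}{99}

\bibitem{Bressoud} D.M. Bressoud, Elementary proof of MacMahon's conjecture, J. Algebraic Combin. 7 (1998) 253--257.

\bibitem{DR} J. Diehl, J. Reizenstein, Invariants of multidimensional time series based on their iterated-integral signature, arXiv:1801.06104 (2018).

\bibitem{FG} I. Fischer, M. Gangl, Two Littlewood identities for fully inhomogeneous spin Hall--Littlewood symmetric rational functions, arXiv:2603.29836 (2026).

\bibitem{GaKo} S. Gavrilova, S. Korotkikh, Reflection equations and Littlewood identities for spin Hall--Littlewood and $q$-Whittaker functions, arXiv:2610.36644 (2026).

\bibitem{GK} E. Gover, N. Krikorian, Determinants and the volumes of parallelotopes and zonotopes, Linear Algebra Appl. 433 (2010) 28--40.

\bibitem{Knuth} D.E. Knuth, Permutations, matrices, and generalized Young tableaux, Pacific J. Math. 34 (1970) 709--727.

\bibitem{Langer} R. Langer, Macdonald polynomials and symmetric functions, arXiv:0907.3950 (2009).

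\bibitem{Mac} I.G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd edition, Oxford University Press, 1995.

\bibitem{Okada} S. Okada, On the generating functions for certain classes of plane partitions, J. Combin. Theory Ser. A 51 (1989) 1--23.

\bibitem{Shephard} G.C. Shephard, Combinatorial properties of associated zonotopes, Canad. J. Math. 26 (1974) 302--321.

\bibitem{Stembridge} J.R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, Adv. Math. 83 (1990) 96--131.

\bibitem{WZ} M. Wheeler, P. Zinn-Justin, Refined Cauchy/Littlewood identities and six-vertex model partition functions: III. Deformed bosons, arXiv:1508.02236 (2015).

\bibitem{Zhao} M. Zhao, Exact volume of zonotopes generated by a matrix pair, arXiv:2004.05530 (2020).

\end{thebibliography}

\end{document}
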